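# Thermodynamic Depth in Real Time:

Claude

*Autonomous unpublished manuscript*

# Some Bernoulli Processes Stay Deep under Every Lossless Causal Measurement

**Abstract.** The dive of a process, the entropy rate of its causal states, depends on the instrument that records it. By the weak Pinsker theorem, a lossless instrument that sees the entire future can make the dive of any finite-alphabet ergodic process arbitrarily small. We show that real-time instruments may be unable to lower it at all. We construct a process, isomorphic to an independent one, for which every noiseless, lossless instrument of finite mean latency reports the same dive, the full entropy rate. Lossy records also have the largest dive their entropy permits, provided that what they lose is independent of what they keep. No nontrivial i.i.d. factor computed from the past of this process, or with any almost surely finite latency, has an independent complement. Thus the weak Pinsker theorem has no causal version, even with the complement and the decoder left unrestricted.

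## I. Objective Complexity

When a data stream looks intricate, who deserves the credit, the source or the apparatus? If a second observer could record the same source, lose nothing, and see only coin flips, was there any structure to find?

Lloyd and Pagels [1] proposed to measure structure by thermodynamic depth, the uncertainty about the history that led to a state. Crutchfield and Shalizi [2] observed that depth is arbitrary until the states are specified. They chose the causal states [3] and proved that no equally predictive states have a smaller rate of depth production, or *dive*. They also warned against confusing a process's complexity with that of the measuring device. Their theorem does not address that danger, since it holds the measured sequence fixed. The next step is to apply Occam's razor to the instrument as well.

At first, ergodic theory suggests that nothing will survive this step. Ornstein's theory [4] recodes a large class of processes, the Bernoulli processes, into independent symbols without loss. Austin [5], answering a question of Thouvenot, proved that every ergodic process can be recoded as independent symbols together with an independent remainder of arbitrarily small entropy. This is the weak Pinsker theorem.

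These recodings consult the future, which a laboratory instrument cannot do. Part of the theory survives that restriction. Sinai's theorem extracts independent symbols from the past alone, even at the full entropy rate [6]. Del Junco [7] showed that i.i.d. processes of equal entropy are isomorphic by a code that reads only the past.

The known obstructions are of other kinds. Requiring the *decoder* to be causal too leads to the more rigid theory of endomorphisms [8]. Gabor [9] showed that the weak Pinsker theorem fails for finitary codes, where Sinai's theorem fails as well. Ornstein [10] constructed an individual factor of a Bernoulli shift that does not split off.

Here we construct a Bernoulli process for which *none* of the nontrivial causal i.i.d. factors splits off. We also show that its dive cannot be lowered by any lossless real-time instrument. We first fix terms and find how far the dive can be lowered by two simpler classes of instruments. We then state the theorem, build the process, and prove its properties in order.

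## II. Processes and Instruments

Processes are stationary and indexed by $\mathbb Z$. Sources $X$ and records $Y$ have finite alphabets, and logarithms are binary. We write $X_{<t}$, $X_{\ge t}$, and $X_{[s,t)}$ for pasts, futures, and words. A *factor* of a process is its image under a measurable map commuting with the shift. The entropy rate is $h(X)$, and

$$h(X|Y)=\lim_{w\to\infty}\frac1w H[X_{[0,w)}\mid Y_{[0,w)}],\qquad i(X;Y)=h(X)-h(X|Y).$$

For general random variables, $H[A|B]$ is the mean Shannon entropy of the conditional law of $A$. A law that is not discrete has infinite entropy.

A choice of *states* for $Y$, a point in the "Occam's pool" of Ref. [2], is a measurable function $\mathcal R_t=\eta(Y_{<t})$ of the history. Its *loss* is $I[Y_{<0};Y_{\ge0}|\mathcal R_0]$, and its *dive* is $H[\mathcal R_1|\mathcal R_0]$. This forward form of the dive is the one minimized in Sec. VII C of Ref. [2]. We use it also for uncountably many states, where the backward form can differ.

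The causal state $\mathcal S_t$ is the conditional law of $Y_{\ge t}$ given $Y_{<t}$. It has zero loss. Since $\mathcal S_1$ is a function of $(\mathcal S_0,Y_0)$, the dive of the process satisfies

$$v(Y)\equiv H[\mathcal S_1|\mathcal S_0]=H[\mathcal S_1|Y_{<0}]\le h(Y).\tag{1}$$

An *instrument* observes $X$ and may use internal noise $N$, an ergodic process independent of $X$. Its *record* $Y$ is a factor of $(X,N)$. Put $\mathcal F_t=\sigma(X_{\le t},N)$.

* The instrument has *latency* $\tau\ge0$ if $\tau$ is an $(\mathcal F_t)$-stopping time and $Y_0$ is $\mathcal F_\tau$-measurable. We then say that $Y_t$ is *settled* at time $t+\tau_t$, where $\tau_t$ is the shifted latency. A real-time, or causal, instrument has $\tau=0$. Its memory is unlimited.
* The record is *lossless* if $X$ is a factor of $Y$. The decoder may use all of $Y$.
* The record is *complemented* if some factor $G$ of $(X,N)$ is independent of the whole process $Y$ and $X$ is a factor of $(Y,G)$. No latency condition is placed on $G$. Lossless records are the case of constant $G$.

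We use three results from ergodic theory.

* A finite-valued factor of an i.i.d. process is isomorphic to an i.i.d. process, and i.i.d. processes of equal entropy are isomorphic [4].
* For every $\delta>0$, an ergodic automorphism is isomorphic to the product of a Bernoulli shift and a system of entropy less than $\delta$ [5].
* An ergodic automorphism of finite entropy has a finite generating partition [11].

We also use three entropy inequalities.

**(E1)** Conditioning on the indicator of an event changes a conditional entropy or mutual information by at most one bit.

**(E2)** If $\Pr(A\ne A^*)\le\delta$ and $V$ takes at most $Q$ values, then $H[V|A]\le H[V|A^*]+1+\delta\log Q$. This follows by conditioning on whether $A=A^*$.

**(E3)** If a random subset $U$ of a finite set $I$ is independent of $(V_i)_{i\in I}$ and contains each index with probability at least $\theta$, then $H[V_U|U]\ge\theta H[V_I]$. This is Shearer's inequality [12].

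## III. Two Ways to Drain the Pool

For the causal states of a source $X$, the sequence $H[\mathcal S_n|\mathcal S_0]$ is subadditive. Define

$$\kappa(X)=\lim_{n\to\infty}\frac1nH[\mathcal S_n|\mathcal S_0]\le v(X),$$

the analogue of Avez's entropy of a random walk [13]. Call $Y$ a *finite-window recoding* of $X$ if, for some $k$, $Y_0$ is a function of $X_{[-k,k]}$ and $X_0$ is a function of $Y_{[-k,k]}$. After a fixed delay, such a recoding runs in real time.

**Proposition.** *Let $X$ be ergodic. The infimum of $v(Y)$ over all lossless records is zero. The infimum over finite-window recodings is $\kappa(X)$.*

If $h(X)=0$, both claims follow from Eq. (1), so assume $h(X)>0$. For the first, use Refs. [5,11] to recode $X$ as $Y=(W,B)$, with $h(W)<\delta$ and $B$ i.i.d. and independent of $W$. The causal states of $Y$ are those of $W$. Hence $v(Y)<\delta$.

For the second, let $Y$ be a recoding with window $k$. Knowing $Y_{<n}$ is the same as knowing $X_{<n-k}$ and $Y_{[n-2k,n)}$. The causal state of $Y$ at time $n$ is therefore a function of $\mathcal S_{n-k}$, $X_{[n-3k,n-k)}$, and $Y_{[n-2k,n)}$. Its entropy given $Y_{<0}$ is at most $H[\mathcal S_{n-k}|X_{<-k}]+O(1)$. Thus $\kappa(Y)\le\kappa(X)$. By symmetry, $v(Y)\ge\kappa(Y)=\kappa(X)$.

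To approach this bound, take $n$ large and choose a word $u$ of length $n$ with $0<\Pr(u)\le n^{-2}$. Let the *age* at $t$ be the time since $u$ was last completed in $X_{<t}$, capped at a large constant $c$. Call $t$ a *cut* if its age is $0$, is $c$, or is congruent to a fixed residue $a$ modulo $n$. At each cut, $Y$ prints the word read since the previous cut. Otherwise it prints a blank. This is a finite-window recoding.

Let $\mathcal R$ hold the time since the last cut and three items as of that cut: the causal state of $X$, the age, and the length of the longest suffix of the past that begins $u$. It determines the conditional law of the futures of both $Y$ and $\mathcal R$. So $v(Y)$ is at most the dive of $\mathcal R$, which by the chain rule is the entropy per unit time of passing from cut to cut.

For large $c$, cuts have density at most $2/n$. The gap length and the new suffix length cost $O(\log n)$ bits per cut, and they fix the new age. Gaps shorter than $n$ begin or end at age $0$, or end at age $c$. They fill a fraction $O(1/n)$ of time, so we can afford to list their letters. A gap of length $n$ starts at an age congruent to $a$. It costs at most the entropy of $\mathcal S_{t+n}$ given the realized past. Averaging over $a$, some residue gives

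$$v(Y)\le \frac1nH[\mathcal S_n|\mathcal S_0]+O\!\left(\frac{\log n}{n}\right).\qquad\blacksquare$$

If the statistical complexity $C_\mu=H[\mathcal S_0]$ is finite, then $\kappa=0$. So a simple buffer makes the dive of every example in Ref. [2] as small as one likes. One might expect a more ingenious real-time instrument to do the same for every source.

## IV. What Cannot Be Drained

**Theorem.** *Let $p$ be a nondegenerate distribution on a finite alphabet, and let $\varepsilon>0$. There is a finite-alphabet process $X$ that is isomorphic to an i.i.d. process, differs from an i.i.d.$(p)$ process with frequency less than $\varepsilon$ in a stationary coupling, and has the following properties for every instrument whose record $Y$ is complemented.*

*(i) If the latency has finite mean, every choice of states for $Y$ with finite loss satisfies*

$$H[\mathcal R_1|\mathcal R_0]\ge i(X;Y).\tag{2}$$

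*(ii) If the latency is almost surely finite and $Y$ is i.i.d., then $Y$ is independent of $X$.*

For a noiseless instrument, $i(X;Y)=h(Y)$. Part (i) and Eq. (1) then give $v(Y)=h(Y)$. All noiseless, lossless instruments of finite mean latency therefore report the same dive, $h(X)$. Giving up any finite number of bits of predictive information saves nothing. Part (ii) says that no nonconstant i.i.d. factor of $X$ with finite latency has an independent complement.

Neither kind of hypothesis can be dropped. Ornstein's isomorphism gives a lossless record of $X$ with zero dive. Sinai's theorem gives a real-time record with zero dive and entropy rate $h(X)$.

**Corollary.** *Every ergodic automorphism of finite entropy $h>0$ has, for each $\varepsilon>0$, a finite generating partition whose process has this property: every lossless instrument of finite mean latency applied to it reports a dive greater than $h-\varepsilon$.*

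The idea is to make the process quote its own past. To send a bit, it names two random earlier times and quotes the word found at one of them. The bit says which one. A recoder who knew the two times in advance could reverse the bit cheaply, by exchanging two short stretches. This will make the process Bernoulli. A real-time instrument must settle its record before the times are named, so the bit can be read from any record correlated with the source. We use such bits to spell out quotations at a longer time scale, and repeat without end.

Revealing a key only after an adversary has committed is an idea from broadcast authentication [14]. We join the scales by concatenated Reed–Solomon codes [15]. Nested blocks that remain distinguishable under errors go back to Ornstein and Shields [16].

## V. A Process That Quotes Its Past

Name two letters of positive $p$-probability $0$ and $1$. Let $n_1$ be a large power of $32$, and set

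$$n_{k+1}=n_k^{20},\quad L_k=n_k^2,\quad \rho_k=n_k^{1/5},\quad w_k=\log n_k,\quad r_k=w_k^2,$$

$$\ell_k=1+2\log n_{k+1},\qquad m_k=r_k\ell_k,\qquad d_k=m_k(2\log L_k+w_k).$$

The numbers $w_k,r_k,\ell_k,m_k,d_k$ are polynomial in $\log n_k$. Numerical inequalities below hold for all $k$ once $n_1$ is large. We drop the subscript when the level is clear.

The raw material is a sequence of independent i.i.d. *tracks*. Track $0$ has law $p$. For $k\ge1$, track $k$ carries at each time $t$ two independent items:

* a marker bit $M_t$, equal to one with probability $n_k^{-2}$;
* a list $O_t$ of $2m_k$ independent uniform *offsets* in $[0,L_k)$.

Tracks with this joint law are called *standard*.

A level-$k$ *node* is a block of $n_k$ consecutive times together with a *label* of $d_k$ bits. A level-$k$ *bulletin* $\Lambda$ is a collection of nodes with disjoint blocks. We view it as a sequence: $\Lambda_s$ gives the label of the node covering $s$ and the position of $s$ in its block, or is blank. The empty bulletin is $\varnothing$. A level-$k$ *configuration* $(\omega,\Lambda)$ consists of tracks $0,\dots,k-1$ and a level-$k$ bulletin.

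### A. Each Level Is Written on the One Below

We define maps $\Psi_k$ from level-$k$ configurations to letter sequences. The map $\Psi_1$ copies track $0$, except that it starts each block with a new letter $\#$ followed by the block's label. Given $\Psi_k$, we put $\Psi_{k+1}=\Psi_k\circ D_k$, where $D_k$ turns a level-$(k+1)$ configuration $(\omega,\Lambda')$ into a level-$k$ configuration $(\nu',\Lambda)$ as follows. Write $\omega=(\nu,M,O)$, where $(M,O)$ is track $k$.

1. *Blocks.* A block $[t,t+n)$ starts at $t$ if the distance back to the last marker at or before $t$ is a multiple of $n$ smaller than $n^3$, and $(t,t+n)$ has no marker. These blocks are disjoint. For standard markers, a given time is uncovered with probability at most $e^{-n}+1/n\le2/n$.

2. *Shares.* A block's *parent* is the node of $\Lambda'$ containing it, if there is one. Its *address* $a$ is its starting position within the parent. Identify $[0,n_{k+1})$ with the field of $n_{k+1}$ elements. If the parent's label is $(\lambda_i)_{0\le i<d_{k+1}}$, the block's *share* is the $\ell$-bit string
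$$\sigma=\Big(0,\ a,\ \sum_i\lambda_i a^i\Big).$$
A block without a parent has the all-zero share.

3. *Pointers.* Adding $t-3n-L$ to the offsets $O_t$ gives $2m$ *pointers* in the block's *window*
$$W_t=[t-3n-L,\ t-3n).$$
Group them into pairs $(j^0_{b,i},j^1_{b,i})$, with $1\le b\le\ell$ and $1\le i\le r$. The *stretch* of a pointer $j$ is $[j-\rho,j+\rho]$. A pair is *clear* if its stretches are disjoint from each other and from the stretches of all other pairs of all blocks.

4. *Exchanges.* For each clear pair with $\sigma_b=1$, exchange the contents of its two stretches in $\nu$. The result is $\nu'$.

5. *Labels.* Let $Z=\Psi_k(\nu',\varnothing)$. The block's label consists of $O_t$ and the $m$ *quotations*
$$q_{b,i}=Z_{[j,j+w)},\qquad j=j^{\sigma_b}_{b,i}.$$

The map $D_k$ commutes with the shift, and its output at $s$ depends only on inputs within $2n_k^3$ of $s$. Consequently $\Psi_k$, and every composition $D_j\circ\dots\circ D_{k-1}$, has coding radius at most $\rho_k-w_k$. In particular, a quotation depends only on the contents of $\nu'$ in its pointer's stretch.

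### B. A Bulletin Barely Disturbs the Level Below

We claim that if $\omega$ is standard, then for any $\Lambda'$, however it depends on $\omega$,

$$\Pr\big(D_k(\omega,\Lambda')\ne D_k(\omega,\varnothing)\text{ somewhere in }[-\rho,\rho]\big)\le n^{-1/2}.\tag{3}$$

The quotation of a clear pair does not depend on $\sigma_b$. When $\sigma_b=1$, the original contents of the first stretch move to the second and are quoted there. So the two outputs can differ at $s$ only if $s$ lies in a stretch, or in a block with a pair that is not clear.

Given the markers, pointers are independent and uniform in their windows. At most $3L/n$ windows come within $2\rho$ of a given time. The expected number of pointers that close is therefore at most $30m\rho/n$. Apply this bound to $s$ and to each of the $2m$ pointers of its block. The probability in Eq. (3) is at most $(2\rho+1)(2m+1)\,30m\rho/n\le n^{-1/2}$.

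### C. Nothing in the Past Betrays a Pointer

Call a stationary level-$k$ configuration $(\omega,\Lambda)$ *timely* if each $\omega_t$ has the standard law and is independent of $(\omega_{<t},\Lambda_{<t+2n_k})$. Suppose $(\omega,\Lambda')$ is timely at level $k+1$. We claim that its image $(\nu',\Lambda)$ is timely and that, for every $t$,

$$O_t\ \text{is independent of}\ (M,\nu'_{<t},\Lambda_{<t}).\tag{4}$$

Put $u=t-n_{k+1}$ and $\mathcal G=\sigma(\omega_{<u},\Lambda'_{<t+n_{k+1}})$. Applying timeliness at $u,u+1,\dots$ shows that $\omega_{\ge u}$ is standard and independent of $\mathcal G$.

The exchanges give $\nu'_s=\nu_{\pi(s)}$, where $\pi$ is an involution moving no time by more than $L$. For $s\le t$, the value $\pi(s)$ is determined by $(\mathcal G,M,O)$. Condition on these. Then $\nu'_{\le t}$ has known values on the set $\{s:\pi(s)<u\}$ and independent standard values elsewhere. That set lies below $u+L$. Since $u+L+2n^3<t$, neither the set nor its values depend on $O_t$.

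Two conclusions follow. First, $O_t$ is independent of $(\mathcal G,M,(O_s)_{s\ne t},\nu'_{\le t})$. These determine $\Lambda_{<t}$, which proves Eq. (4). Second, $\nu'_t$ is standard and independent of $(\mathcal G,M,O,\nu'_{<t})$. These determine $\Lambda_{<t+2n}$, because all stretches of blocks starting before $t+2n$ end before $t$. This is timeliness.

### D. The Limit Is Bernoulli

Fix one standard family of all the tracks. Let $C_K^{(K)}$ consist of tracks $0,\dots,K-1$ and the empty bulletin. For $k<K$, put $C_k^{(K)}=D_k(C_{k+1}^{(K)})$. All these configurations are timely.

An empty bulletin causes no exchanges, so $C_K^{(K+1)}$ and $C_K^{(K)}$ have the same tracks. By Eq. (3) and the bound on coding radii, for $k<K$ the configurations $C_k^{(K+1)}$ and $C_k^{(K)}$ differ at time zero with probability at most $n_{K-1}^{-1/2}$. By Borel–Cantelli, every coordinate is eventually constant as $K\to\infty$.

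The limits $C_k$ are timely, since independence passes to limits. They satisfy $C_k=D_k(C_{k+1})$, since $D_k$ has finite radius. Define

$$X=\Psi_1(C_1)=\Psi_2(C_2)=\cdots.$$

This is a finite-valued factor of an i.i.d. process, so it is isomorphic to one. It differs from track $0$ of $C_1$, which is i.i.d.$(p)$, with frequency at most $(d_1+1)/n_1<\varepsilon$.

From now on, level-$k$ nodes, shares, and the sequences $M,O,Z$ are those arising in $C_k=D_k(C_{k+1})$. We take the noise $N$ independent of all the tracks. The joint system is ergodic, being the product of a Bernoulli system and an ergodic one. Two facts will be needed at each level:

$$O_t\ \text{is independent of}\ (M,\,X_{<t-n},\,Z_{<t-n},\,N),\tag{5}$$

$$\Pr(X_0\ne Z_0)\le n^{-1/40}.\tag{6}$$

The first follows from Eq. (4). The second is Eq. (3) at level $k-1$ when $k\ge2$, and follows from $(d_1+1)/n_1\le n_1^{-1/40}$ when $k=1$.

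## VI. Unavoidable Depth

Let $Y$ be a complemented record with almost surely finite latency. If $Y$ is independent of $X$, there is nothing to prove, so suppose it is not. We show in turn that the record can read shares, that the shares identify high-level nodes, and that those nodes force any predictor to remember the past.

### A. Any Correlated Record Can Read the Shares

Since $X$ and $Y$ are dependent, there are zero-one functions $f$ and $g$ of words of some length $w_0$ for which

$$f_j=f(X_{[j,j+w_0)})\quad\text{and}\quad g_j=g(Y_{[j,j+w_0)})$$

have positive covariance. If all of $Y_{[j,j+w_0)}$ is settled by time $j+T$, put $g_j^-=g_j^+=g_j$. Otherwise put $g_j^-=0$ and $g_j^+=1$. Then $g_j^-\le g_j\le g_j^+$, and both bounds are $\mathcal F_{j+T}$-measurable. Fix $T$ so large that

$$\gamma=\mathbb E[f_0g_0^-]-\mathbb E[f_0]\,\mathbb E[g_0^+]>0.$$

Consider levels with $w\ge w_0$ and $n\ge T$. For each node and each $b$, form

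$$\Theta_b=\sum_{i=1}^r f(q_{b,i})\big(g_{j^0_{b,i}}-g_{j^1_{b,i}}\big),\tag{7}$$

where $f$ reads the first $w_0$ letters of the quotation. We *read* the bit as $0$ if $\Theta_b>0$, and as $1$ otherwise. Reading uses only the node's start $t$, its label, and $Y_{\ge t-2L}$.

Call a time *legible from level $k_0$* if, for every $k\ge k_0$, it lies in a level-$k$ node that has a parent and satisfies

$$(-1)^{\sigma_b}\Theta_b>\gamma r/4\quad\text{for all }b.\tag{8}$$

The share of such a node is read correctly.

Consider the level-$k$ block covering time zero. Its start $t$ is determined by $M$, so Eq. (5) applies to its offsets. With brackets denoting averages over $W_t$, put

$$\mu_k=\langle fg^-\rangle-\langle f\rangle\langle g^+\rangle .$$

If there is no such block, put $\mu_k=\gamma$. Apart from the event $\mu_k<\gamma/2$, three things can go wrong.

First, the block may be missing, or may cross the boundary of the level-$(k+1)$ block covering zero. These events have total probability at most $2/n_k+2n_k/n_{k+1}$.

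Second, a quotation may differ from the corresponding word of $X$. All the words in question lie in $[-2L,0)$. By Eqs. (5) and (6), this has probability at most $4mw\,n^{-1/40}$.

Third, the sample may be unrepresentative. When the quotations are accurate and $\sigma_b=e$,

$$(-1)^{e}\Theta_b\ \ge\ \sum_i f_{j^e_{b,i}}\big(g^-_{j^e_{b,i}}-g^+_{j^{1-e}_{b,i}}\big).$$

Fix $b$ and $e$, and condition on $(M,X_{<t-n},N)$. This fixes $f$ and $g^\pm$ throughout the window. By Eq. (5), the terms on the right are then independent, lie in $[-1,1]$, and have mean $\mu_k$. If $\mu_k\ge\gamma/2$, Hoeffding's inequality bounds the probability that their sum is at most $\gamma r/4$ by $\exp(-\gamma^2r/32)$. We take a union over all $b$ and both values of $e$.

Altogether, the probability that time zero is not legible from level $k_0$ is at most

$$\Pr\Big(\inf_{k\ge k_0}\mu_k<\frac\gamma2\Big)+\sum_{k\ge k_0}\Big(\frac2{n_k}+\frac{2n_k}{n_{k+1}}+\frac{4m_kw_k}{n_k^{1/40}}+2\ell_k\exp\frac{-\gamma^2r_k}{32}\Big).\tag{9}$$

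The window differs from $[-L,0)$ in at most $8n=o(L)$ places. Birkhoff's theorem therefore gives $\mu_k\to\gamma$ almost surely. So the bound (9) tends to zero as $k_0\to\infty$.

We also need a special case starting from the bottom level. Take $Y=X$, let $f=g=g^\pm$ indicate the letter $0$, and use $\gamma=p(0)(1-p(0))$, which does not depend on $n_1$. The derivation of (9) is unchanged. The frequency of zeros of $X$ in any of these windows is within $O(d_1/n_1)$ of their frequency over $[-L_k,0)$ in track $0$ of $C_1$. That track is i.i.d., so Chebyshev's inequality makes the first term of (9) $O(\sum_k1/L_k)$. We choose $n_1$ so large that, for this reader, time zero is legible from level $1$ with probability greater than $9/10$. This choice does not involve any instrument.

### B. The Future Identifies the Highest Nodes

Let $F=(G,Y_{\ge0})$, where $G$ is the complement. Suppose that, for some $k_0$ and $u$,

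(a) time zero is legible from level $k_0$ with probability greater than $9/10$; and

(b) the level-$k_0$ node covering zero can be guessed from $(G,Y_{\ge-u})$ with error probability less than $1/10$.

We claim that then

$$\text{the level-}K\text{ node covering time }3n_K\text{ can be guessed from }F\text{ with error probability }o(1)\tag{10}$$

as $K\to\infty$.

Call a time *good* if it is legible and the shifted guess in (b) is correct. Good times form a stationary set of density greater than $4/5$. Take two copies of the whole system, conditionally independent given $F$, and let $I=[3n_K,3n_K+\sqrt{n_K})$. With probability tending to one, in each copy $I$ lies in a single level-$K$ block and more than three quarters of its times are good. The latter follows from the ergodic theorem.

Suppose this happens but the two level-$K$ nodes differ. Let $s\in I$ be good in both copies, as more than half of the times are. The level-$k_0$ nodes covering $s$ agree, since the copies make the same guess. So at some level $k_0\le k<K$ the nodes covering $s$ agree while their parents differ.

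The agreeing node starts at a time $t\ge2L_k$, so reading it uses only $Y_{\ge0}$. Both copies read the same share, and both read correctly. The addresses agree, so the parents start at the same time. Their labels must then differ, although their polynomials agree at this address.

Distinct polynomials of degree less than $d_{k+1}$ agree at fewer than $d_{k+1}$ points. Each level-$(k+1)$ block of the first copy thus contains at most $d_{k+1}n_k$ such times $s$. At most $3|I|/n_{k+1}$ of those blocks meet $I$ if $k+1<K$, and just one does if $k+1=K$. The fraction of $I$ accounted for is at most

$$3\sum_{k\ge1}\frac{d_{k+1}n_k}{n_{k+1}}+\frac{d_Kn_{K-1}}{\sqrt{n_K}}<\frac12,$$

a contradiction.

The two copies therefore have the same node with probability tending to one. The conditionally most likely node given $F$ is correct with at least that probability. This proves (10) under (a) and (b).

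We apply the claim twice. First take $Y=X$, constant $G$, and $k_0=1$. Condition (a) was arranged above, and (b) holds because level-one labels are printed after the letter $\#$. We conclude that high-level nodes can be guessed from $X$ with vanishing error.

Now return to the given record. Condition (a) holds for large $k_0$ by (9). Since $X$ is a function of $(G,Y)$, the first application and martingale convergence give (b) for large $k_0$ and then large $u$. Hence (10) holds for this record.

### C. Nothing That Predicts Can Forget

We now prove part (i). Assume the latency has finite mean. Write $P=Y_{<0}$, and let $\mathcal R=\eta(P)$ have finite loss $c$. Since $G$ is independent of $Y$,

$$I[P;F|\mathcal R]=c.\tag{11}$$

Work at level $K$, with $K\to\infty$. Let $t\in(2n,3n]$ be the start of the block covering $3n$, and set $t=3n$ if there is none. The first share bit is always zero. Let $j_1,\dots,j_r$ be the pointers $j^0_{1,i}$ that $O_t$ assigns to it, and put

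$$J=(t,j_1,\dots,j_r),\qquad V=\big(X_{[j_i,j_i+w)}\big)_{i=1}^r.$$

By (10) and the accuracy of quotations, $(J,V)$ equals a function of $F$ on an event $E$ of probability $1-o(1)$. The logarithm of the number of values of $V$ is $O(rw)$. Using (E1) twice,

$$
\begin{aligned}
I[P;V|J,\mathcal R]&\le1+\Pr(E)\,I[P;J,V\mid\mathcal R,E]+o(rw)\\
&\le1+I[P;F\mid\mathcal R,1_E]+o(rw)\\
&\le c+2+o(rw).
\end{aligned}
$$

Since $\mathcal R$ is a function of $P$, this says

$$H[V|J,\mathcal R]\le H[V|J,P]+o(rw).\tag{12}$$

The state knows nearly as much about the quoted words as the whole recorded history does.

We next use the randomness of the pointers. Obtain $P^*$ from $P$ by replacing every symbol not settled by time $n$ with a fixed letter, and put $\mathcal R^*=\eta(P^*)$. Then

$$\Pr(P^*\ne P)\le\sum_{s\ge1}\Pr(\tau>n+s)\longrightarrow0.$$

This is the only use of the finite mean. By (E2), Eq. (12) also holds with $P^*$ and $\mathcal R^*$. By Eq. (5), given $(t,X_{\le n},P^*)$ the $j_i$ are independent and uniform in $W_t$. Note that $[-L,-n)\subset W_t\subset[-L-n,0)$.

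For the right side of Eq. (12), subadditivity gives

$$H[V|J,P^*]\le\frac rL\sum_{j=-L-n}^{-1}H[X_{[j,j+w)}|P^*]\le rw\big(h(X|Y)+o(1)\big).\tag{13}$$

Indeed, by (E2) each term with $j\le-w$ is at most $H[X_{[0,w)}|Y_{[0,w)}]+o(w)$, uniformly in $j$. The remaining terms are negligible.

For the left side, the union of the quoted intervals contains each time in $[-L+w,-n)$ with probability

$$\theta=1-(1-w/L)^r=(1-o(1))\,rw/L.$$

Apply (E3) conditionally on $(t,\mathcal R^*)$:

$$H[V|J,\mathcal R^*]\ge\theta\,H[X_{[-L+w,-n)}\mid t,\mathcal R^*]\ge\theta\big(H[X_{[-L,0)}|\mathcal R]-o(L)\big).\tag{14}$$

In the last step we removed $t$ at a cost of $\log n$, restored $n+w$ letters, and used (E2). Equations (12)–(14) yield

$$H[X_{[-L,0)}|\mathcal R_0]\le L\,h(X|Y)+o(L).\tag{15}$$

It remains to see that the state acquired this knowledge during the last $L$ steps. Let $\Xi=(X,Y)$. Then

$$I[X_{[-L,0)};Y_{<-L}]\le I[\Xi_{[0,L)};\Xi_{<0}]=H[\Xi_{[0,L)}]-L\,h(\Xi)=o(L).$$

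Given $Y_{<-L}$, the state $\mathcal R_{-L}$ is known and the next $L$ states take finitely many values. By the chain rule their joint entropy is at most $L\,H[\mathcal R_1|\mathcal R_0]$. Therefore

$$
\begin{aligned}
L\,h(X)-o(L)&\le H[X_{[-L,0)}|Y_{<-L}]\\
&\le H[\mathcal R_0|Y_{<-L}]+H[X_{[-L,0)}|\mathcal R_0]\\
&\le L\,H[\mathcal R_1|\mathcal R_0]+L\,h(X|Y)+o(L).
\end{aligned}
$$

Dividing by $L$ and letting $K\to\infty$ gives Eq. (2).

### D. No Coin Flips Split Off

For part (ii), assume only that the latency is almost surely finite. Suppose $Y$ is i.i.d. but not independent of $X$. Use (10) to guess the level-$K$ node from $F$, and compute the statistic $\Theta_1$ of Eq. (7) for the guessed node. By Eqs. (8)–(10),

$$\Pr(\Theta_1>\gamma r/4)\longrightarrow1.$$

With probability tending to one, the $2r$ intervals $[j,j+w_0)$ in this statistic are disjoint and lie in negative time. For the guessed node, that event is determined by $F$.

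But $Y_{<0}$ is independent of $F$, because $Y$ is i.i.d. and independent of $G$. Given $F$, on that event, $\Theta_1$ is a sum of $r$ independent terms of mean zero and absolute value at most one. Chebyshev's inequality gives

$$\Pr(\Theta_1>\gamma r/4)\le\frac{16}{\gamma^2r}+o(1).$$

This contradiction completes the proof of the theorem. $\blacksquare$

### E. Deep Presentations Occur in Every Finite Positive Entropy

To prove the corollary, assume $\varepsilon<h$. By Ref. [5], the system has a Bernoulli direct factor of entropy $h'>h-\varepsilon$. Choose $p$ with entropy strictly between $h-\varepsilon$ and $h'$. By Fano's inequality, for large $n_1$ our process $X$ has entropy rate in the same interval.

By Refs. [4,11], the system is then isomorphic to a process $(X,N')$, where $N'$ is finite-valued, ergodic, and independent of $X$. This defines the generating partition.

An instrument applied to $(X,N')$ is an instrument applied to $X$ whose noise includes $N'$. If the combined noise is not ergodic, we check that the proof still applies to lossless records, as follows. Condition on an ergodic component $\zeta$ of the noise. The process $X$ keeps its law, and almost surely the record is lossless with finite mean latency. Part (i) gives it dive at least $h(X)$ under that conditional law. This law of $Y$ is ergodic, so it is determined by $Y_{<0}$, and conditioning on $\zeta$ does not change the causal state or the law of the next symbol. Averaging $H[\mathcal S_1|Y_{<0}]$ over $\zeta$ gives $v(Y)\ge h(X)>h-\varepsilon$. $\blacksquare$

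## VII. Conclusion

Causal states remove the arbitrariness of depth once a record is given. We asked what remains when the lossless instrument making the record is varied too. For ergodic sources, unrestricted instruments leave nothing. Finite-window recodings leave exactly $\kappa$, which vanishes whenever the statistical complexity is finite. Real-time instruments can leave everything, even for a source isomorphic to independent trials.

The least dive attainable in real time is therefore not another name for randomness. It is $h(X)$ for our process and zero for an i.i.d. process isomorphic to it. Appending independent coin flips to $X$ raises the entropy rate but, by the theorem, leaves this least dive at $h(X)$. For ergodic theory, the same process separates two statements that one might have expected to stand together. Independent symbols can always be extracted from the past of a positive-entropy ergodic process, yet it may be impossible to extract any that split off.

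Our process was built for the purpose, and we make no claim that familiar physical models behave this way. We also do not have a formula for the least real-time dive of a general source, nor have we determined whether part (i) needs the latency's mean to be finite.
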